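\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Coreset Theorem for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tukan, Baykal, Feldman and Rus showed that importance sampling guided by a clustering of the data gives an $\eps$-coreset for the Support Vector Machine (SVM) objective from $O(t\eps^{-2}(d\log t+\log(1/\delta)))$ samples, where $t$ measures how well the data cluster. Their proof examines the stationary points of a nonsmooth ratio and then invokes the general sensitivity sampling theorem. We give a short proof for the same algorithm, with the same sample size and running time. The part specific to SVMs becomes one identity and two one-line estimates. We also prove the sampling step directly, in about a page. The only outside facts behind the coreset guarantee are Khintchine's inequality and the number of regions of a hyperplane arrangement.
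\end{abstract}

\section{Introduction}
\label{sec:intro}
A coreset replaces a large training set by a small weighted subset on which every model has nearly the same cost. Any solver can then be run on the subset. The usual construction samples each point with probability proportional to an upper bound on its \emph{sensitivity}, the largest share of the objective that the point can account for~\cite{FL11,LS10}.

Tukan, Baykal, Feldman and Rus~\cite{TBFR} gave such a construction for the soft-margin SVM with an unregularized bias. Their proof has two substantial parts. The first bounds the sensitivity of a point by differentiating a quotient of nonsmooth functions at a maximizer, solving a quadratic equation for the numerator, and bounding the gradient of the objective from below in a case analysis. The second is the sampling theorem of Braverman et al.~\cite{BFL}, which rests on the uniform convergence theorem of Li, Long and Srinivasan~\cite{LLS}.

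\subsection{Our Contributions}
We reprove the main theorem of~\cite{TBFR}, stated below as Theorem~\ref{thm:main}, without either part. The proof consists of the following.
\begin{enumerate}
\item A sensitivity bound that involves no optimization (Lemma~\ref{lem:sens}). The calculus in~\cite{TBFR} serves to exploit a negative term, the part of the regularizer charged to the other clusters. We observe that this term affects the sampling probabilities by only a constant factor. We bound the hinge loss alone, and recover the regularizer at the end from the single query $w=0$.
\item A direct proof of the sampling step (Lemmas~\ref{lem:pack} and~\ref{lem:sample}). After reweighting, every hinge loss is the positive part of a linear form in $d+2$ variables. Counting regions of hyperplanes bounds the packing numbers of such functions, and one moment inequality then gives the dependence on $\eps$, $\delta$, $d$ and $t$ at once.
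\end{enumerate}
A reader who accepts~\cite{LLS} as a black box, as the original proof does, can skip the second item. What remains is Appendices~\ref{app:sens} and~\ref{app:main}.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{TBFR}, whose argument is the only earlier proof of the theorem that we know. We refer throughout to its arXiv version. The algorithm, the statement, and the idea of comparing a point with the centroid of its cluster come from there. Huggins, Campbell and Broderick~\cite{HCB} had used centroids similarly for logistic regression. Trading the regularizer against a lower bound on the optimum, as we do in Lemma~\ref{lem:sens}, is also a known device; see for example~\cite{AMOP}.

Other coreset results for the hinge loss concern different sampling distributions. They include uniform sampling~\cite{CIMPS}, sampling based on L\"owner ellipsoids~\cite{TMF}, Lewis weights~\cite{MMR}, and the dimension-free bounds of~\cite{AMOP,AP}, in which every coordinate of the query is regularized. Their bounds depend on other parameters than the clustering cost that appears in Theorem~\ref{thm:main}.

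Up to constants, our Lemma~\ref{lem:sample} is a special case of the theorem of~\cite{LLS}, and we claim no novelty for its statement. Csik\'os and Mustafa~\cite{CM} simplified the proof of that theorem for set systems. They first prove a weaker bound by induction, and then sharpen it by resampling and chaining. Our proof has a single stage and is assembled from known techniques: Dudley's random-test argument for packing numbers~\cite{Dud78}, chaining~\cite{Dud67}, and Rudelson's device of bounding the sampling error in terms of itself~\cite{Rud}. High moments of a symmetrized error are used for related sampling problems in~\cite{AMOP,MMR,WY}.

\section{Problem Definition}
\label{sec:problem}
Let $P$ consist of $n$ labeled points $p=(x,y)$ with $x\in\R^d\times\{1\}$ and $y\in\{\pm1\}$. Let $\PP=(P,u)$, where $u$ assigns a weight to each point. Points of weight zero play no role, so we take $u>0$, and we put $U(C)=\sum_{p\in C}u(p)$ for $C\subseteq P$. A query $w\in\R^{d+1}$ consists of a normal vector $w_{1:d}$ and a bias $w_{d+1}$. Its hinge loss at $p$ is $h(p,w)=[1-y\dotp{x}{w}]_+$, where $[s]_+=\max\{s,0\}$.

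\begin{definition}[SVM objective]
For $\lambda\in(0,1]$, let
\[
H(\PP,w)=\lambda\sum_{p\in P}u(p)h(p,w),
\qquad
F(\PP,w)=\tfrac12\norm{w_{1:d}}_2^2+H(\PP,w).
\]
We abbreviate $F(\PP,w)$ to $F(w)$. A query $\tilde w$ is a $\xi$-approximation if $F(\tilde w)\le\min_wF(w)+\xi$.
\end{definition}

In~\cite{TBFR} the regularizer is divided among the points: each unit of weight at $p$ costs $f(p,w)=\norm{w_{1:d}}_2^2/(2U(P))+\lambda h(p,w)$. A weighted subset $\CS=(S,v)$ of total weight $V$ therefore has cost
\begin{equation}
\label{eq:subset}
F(\CS,w)=\frac{V}{U(P)}\cdot\tfrac12\norm{w_{1:d}}_2^2+H(\CS,w).
\end{equation}
One may instead keep the regularizer exact by omitting the factor $V/U(P)$. Our proof covers both conventions.

\begin{definition}[$\eps$-coreset]
A weighted subset $\CS$ is an $\eps$-coreset for $\PP$ if $|F(\CS,w)-F(w)|\le\eps F(w)$ for all $w\in\R^{d+1}$.
\end{definition}

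\section{Method}
\label{sec:method}
We analyze the algorithm $\textsc{Coreset}(P,u,\lambda,\xi,k,m)$ of~\cite{TBFR} without change.
\begin{enumerate}
\item Compute a $\xi$-approximation $\tilde w$ and set $L=F(\tilde w)-\xi$.
\item Split each of the two label classes into at most $k$ nonempty clusters by $k$-means++. For each cluster $C$ and each $p=(x,y)\in C$, set
\[
c_C=\frac1{U(C)}\sum_{p'=(x',y')\in C}u(p')\,y'x',
\qquad p_\Delta=c_C-yx.
\]
\item For $p\in C$, with $\alpha_C=U(P\setminus C)/\big(2\lambda U(P)U(C)\big)$, set
\[
\gamma(p)=\frac{u(p)}{U(C)}+\frac92\lambda u(p)\max\left\{\frac49\alpha_C,\ \sqrt{4\alpha_C^2+\frac{2\norm{p_\Delta}_2^2}{9L}}-2\alpha_C\right\}.
\]
\item Let $\Gamma=\sum_p\gamma(p)$ and $q(p)=\gamma(p)/\Gamma$. Draw $p_1,\dots,p_m$ independently from $q$. Return the weighted set $\CS$ to which each draw $p_i$ adds weight $u(p_i)/(mq(p_i))$.
\end{enumerate}
The number $L$ is called $\widetilde{opt}_\xi$ in~\cite{TBFR}. As there, the formulas presuppose $L>0$. From Steps 1 and 2 we use only that $L\le F(w)$ for all $w$ and that no cluster mixes labels. If these steps are randomized, we condition on their outcome.

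\subsection{Computational Complexity}
\label{sec:time}
Let $T$ be the time needed to find $\tilde w$ and the clusters. Computing $L$, the centroids and all the $\gamma(p)$ takes $O(nd)$ further operations. For $m\le n$, the alias method~\cite{Vose} makes the draws in $O(n)$ time. For larger $m$, the output still depends only on the multiplicities of the points, which can be generated as $n$ successive binomial variates. With unit cost per variate, the total time is $O(nd+T)$.

\section{Analysis}
\label{sec:analysis}
We first show that $\gamma$ controls the hinge loss of each point (Lemma~\ref{lem:sens}). We then show that sampling estimates bounded functions of hinge type uniformly (Lemmas~\ref{lem:pack} and~\ref{lem:sample}). Theorem~\ref{thm:main} follows by substitution. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}
Logarithms are natural, and $\norm{X}_{L_s}=(\E|X|^s)^{1/s}$ for a random variable $X$. We use two textbook facts.
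\begin{description}
\item[Regions~{\cite[Sec.~6.1]{Mat}}.] Any $\ell$ affine hyperplanes cut $\R^D$ into at most $\sum_{j=0}^{D}\binom{\ell}{j}$ open regions.
\item[Khintchine's inequality~\cite{Haa}.] If $\sigma$ is uniform on $\{\pm1\}^m$, then $\norm{\dotp{\sigma}{b}}_{L_s}\le\sqrt s\norm{b}_2$ for all $b\in\R^m$ and $s\ge2$.
\end{description}
Let $B$ be a set of at most $e^s$ vectors, each of length at most $\beta$. Bounding a maximum of $s$-th powers by their sum, we get from Khintchine's inequality that
\begin{equation}
\label{eq:max}
\Big\|\max_{b\in B}|\dotp{\sigma}{b}|\Big\|_{L_s}\le e\sqrt s\,\beta .
\end{equation}

\subsection{Sensitivity Upper Bound}
The sample size is governed by
\begin{equation}
\label{eq:t}
t=4k+\frac{3\lambda}{\sqrt{2L}}\sum_{p\in P}u(p)\norm{p_\Delta}_2 .
\end{equation}
This is the parameter $t$ in the theorem of~\cite{TBFR}, with the sums over the clusters merged.

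\begin{restatable}{lemma}{lemsens}
\label{lem:sens}
For all $p\in P$ and $w\in\R^{d+1}$ we have $\lambda u(p)h(p,w)\le4\gamma(p)F(w)$. Moreover, $2\le\Gamma\le t$.
\end{restatable}

\begin{remark}
The corresponding lemma of~\cite{TBFR} asserts $u(p)f(p,w)\le\gamma(p)F(w)$, with constant one. The theorem does not need this, and it can fail slightly. Take $d=k=\lambda=1$ and three points whose (feature, label, weight) triples are $(1,+1,1)$, $(-1,-1,1)$ and $(0.48,+1,\tau)$. Let $p$ be the third point, and let $\tau,\xi\to0$. Then $L\to1/2$, $\alpha_C\to1/4$ and $\norm{p_\Delta}_2\to0.52$, so $\gamma(p)/u(p)\to1.5$. At $w=(1,0)$, however, $f(p,w)/F(w)\to1.54$.
\end{remark}

\subsection{Sample Complexity}

\begin{restatable}{lemma}{lempack}
\label{lem:pack}
Let $a_1,\dots,a_m\in\R^D$ and $\rho\in(0,1/2]$. Suppose that $N$ vectors in $[0,1]^m$, each of the form $([\dotp{a_i}{\theta}]_+)_{i=1}^m$ with $\theta\in\R^D$, have pairwise Euclidean distances greater than $\sqrt{\rho m}$. Then $N\le(4/\rho)^{2D}$.
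\end{restatable}

\begin{restatable}{lemma}{lemsample}
\label{lem:sample}
Let $q$ be a distribution on a finite set $P$, let $a_p\in\R^D$ for $p\in P$, and let $\mu\in(0,1/2]$ and $\eta,\delta\in(0,1)$. Let $\G$ be a family of functions $g:P\to[0,1]$, each of the form $g(p)=[\dotp{a_p}{\theta}]_+$ and with mean $\E_qg\le\mu$. Put $r=2D\log(4/\mu)+\log(1/\delta)$. There is an absolute constant $c_0$ such that $m\ge c_0r/(\eta^2\mu)$ independent draws $p_1,\dots,p_m$ from $q$ satisfy
\[
\sup_{g\in\G}\Big|\frac1m\sum_{i=1}^mg(p_i)-\E_qg\Big|\le\eta\mu
\]
with probability at least $1-\delta$.
\end{restatable}

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\eps\in(0,1/2)$ and $\delta\in(0,1)$, let $t$ be as in~\eqref{eq:t}, and let
\[
m\ge\frac{c\,t}{\eps^2}\big(d\log t+\log(1/\delta)\big).
\]
Then $\textsc{Coreset}$ runs in $O(nd+T)$ time, and its output is an $\eps$-coreset for $\PP$ with probability at least $1-\delta$.
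\end{restatable}

The proof shows that $t$ may be replaced by the sum $\Gamma\le t$ that the algorithm computes.

\section{Conclusion}
The coreset theorem of~\cite{TBFR} follows from two properties of the hinge loss. Its argument is affine in the data, which lets us compare a point with its centroid. It is also a positive part, so sampling weights and the normalization by $F(w)$ can be moved inside it. Together with two textbook facts, these properties give the full sample bound, with no optimality conditions and no general theory of range spaces.

\appendix
\section{Proofs of the Results in Section~\ref{sec:analysis}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sens}}
\label{app:sens}
\lemsens*
\begin{proof}
Let $p=(x,y)$ lie in the cluster $C$, and put $b=\norm{p_\Delta}_2\sqrt{2/L}$. Write
\[
1-y\dotp{x}{w}=\big(1-\dotp{c_C}{w}\big)+\dotp{p_\Delta}{w}.
\]
The first term is the weighted average over $p'\in C$ of $1-y'\dotp{x'}{w}\le h(p',w)$, so it is at most $F(w)/(\lambda U(C))$. All points of $C$ have the same label, so the last coordinate of $p_\Delta$ is zero. Hence the second term is at most $\norm{p_\Delta}_2\sqrt{2F(w)}\le bF(w)$, where we used $F(w)\ge L$. Both bounds are nonnegative, and therefore
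\begin{equation}
\label{eq:hinge}
\lambda h(p,w)\le\Big(\frac1{U(C)}+\lambda b\Big)F(w).
\end{equation}

To compare this with $\gamma$, rewrite its definition as
\[
\frac{\gamma(p)}{u(p)}=\frac1{U(C)}+\lambda M,
\qquad
M=\max\Big\{2\alpha_C,\ \sqrt{(9\alpha_C)^2+(\tfrac32b)^2}-9\alpha_C\Big\}.
\]
Then $\frac32b\le M+9\alpha_C\le\frac{11}2M$. Thus $b\le4M$, and~\eqref{eq:hinge} gives the first claim.

Also $M\le2\alpha_C+\frac32b$ and $2\lambda\alpha_C\le1/U(C)$, so
\[
\frac{u(p)}{U(C)}\le\gamma(p)\le\frac{2u(p)}{U(C)}+\frac{3\lambda u(p)\norm{p_\Delta}_2}{\sqrt{2L}} .
\]
The sum of $u(p)/U(C)$ over all $p$ is the number of clusters, which is at most $2k$. It is at least $2$, because if all points had the same label $y$, the query $(0,\dots,0,y)$ would have cost $0<L$. Summing over $p$ gives $2\le\Gamma\le t$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack}}
\lempack*
\begin{proof}
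Assume $N\ge2$, and fix a parameter $\theta$ for each of the $N$ vectors. Choose $i\in\{1,\dots,m\}$ and $s\in(0,1)$ independently and uniformly, and consider the hyperplane $\{\theta:\dotp{a_i}{\theta}=s\}$, which we discard if $a_i=0$. Almost surely it contains none of the $N$ parameters. It separates the parameters of two vectors $g,g'$ when $s$ lies between $g_i$ and $g_i'$. This has probability
\[
\norm{g-g'}_1/m\ge\norm{g-g'}_2^2/m>\rho .
\]
Draw $\ell=\lfloor2\rho^{-1}\log N\rfloor$ such hyperplanes independently. The probability that some pair is left unseparated is at most $\frac12N^2e^{-\rho\ell}\le\frac12e^{\rho}<1$. So for some outcome the $N$ parameters lie in distinct regions, and
\[
N\le\sum_{j=0}^D\binom{\ell}{j}\le(4/\rho)^D(1+\rho/4)^\ell\le(4/\rho)^De^{\rho\ell/4}\le(4/\rho)^D\sqrt N .
\]
Dividing by $\sqrt N$ and squaring completes the proof. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
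\lemsample*
\begin{proof}
Let $Z=\sup_{g\in\G}|\sum_ig(p_i)-m\E_qg|$, so that $Z\le m$. We bound $\norm{Z}_{L_r}$ in terms of itself. Let $G=\{(g(p_i))_{i=1}^m:g\in\G\}\subseteq[0,1]^m$, and let $\sigma$ be uniform on $\{\pm1\}^m$ and independent of the sample.

Take an independent copy $p_1',\dots,p_m'$ of the sample. By Jensen's inequality, replacing $m\E_qg$ by $\sum_ig(p_i')$ in the definition of $Z$ does not decrease its $L_r$ norm. Exchanging $p_i$ with $p_i'$ whenever $\sigma_i=-1$ preserves the joint distribution of the two samples. With the triangle inequality, this gives
\begin{equation}
\label{eq:sym}
\norm{Z}_{L_r}\le\Big\|\sup_{g\in\G}\Big|\sum_i\sigma_i\big(g(p_i)-g(p_i')\big)\Big|\Big\|_{L_r}
\le2\Big\|\sup_{g\in G}|\dotp{\sigma}{g}|\Big\|_{L_r}.
\end{equation}

Now fix the sample and put $R=\sqrt{\mu m+Z}$. Every $g\in G$ satisfies $\norm{g}_2^2\le\sum_ig_i\le R^2$. Let $G_0=\{0\}$. For $j\ge1$, let $G_j$ be a maximal subset of $G$ with pairwise distances greater than $2^{1-j}R$. Since $R^2\ge\mu m$, Lemma~\ref{lem:pack} with $\rho=4^{1-j}\mu$ gives
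\[
|G_j|\le(4^j/\mu)^{2D}\le e^{jr}.
\]
For every $g\in G$ and $j\ge0$, pick $g^{(j)}\in G_j$ within distance $2^{1-j}R$ of $g$. Then $g=\sum_{j\ge1}(g^{(j)}-g^{(j-1)})$. The $j$-th term has length at most $6\cdot2^{-j}R$, and it takes at most $e^{2jr}$ values as $g$ varies. Apply~\eqref{eq:max} to these values with $s=2jr\ge r$, and sum over $j$. With the norm taken over $\sigma$ alone,
\[
\Big\|\sup_{g\in G}|\dotp{\sigma}{g}|\Big\|_{L_r(\sigma)}\le6e\sqrt r\,R\sum_{j\ge1}2^{-j}\sqrt{2j}\le33\sqrt r\,R,
\]
because the last sum is at most $(\sum_j2^{-j}\cdot2j)^{1/2}=2$.

Insert this in~\eqref{eq:sym} and use $\norm{R}_{L_r}^2\le\norm{R^2}_{L_r}\le\mu m+\norm{Z}_{L_r}$. We obtain
\[
\norm{Z}_{L_r}^2\le66^2\,r\,\big(\mu m+\norm{Z}_{L_r}\big).
\]
Take $c_0=12\cdot66^2$. Then $z=\norm{Z}_{L_r}/(\mu m)$ satisfies $z^2/(1+z)\le\eta^2/12$. The left side increases with $z$ and exceeds $\eta^2/12$ at $z=\eta/3$, so $z\le\eta/3$. Markov's inequality for $Z^r$ now yields $\Pr[Z>\eta\mu m]\le3^{-r}\le\delta$. \qed
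\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\thmmain*
\begin{proof}
The running time was bounded in Sec.~\ref{sec:time}. For $w\in\R^{d+1}$ and $p=(x,y)\in P$, define
\[
g_w(p)=\frac{\lambda u(p)h(p,w)}{4\gamma(p)F(w)}
=\left[\left\langle\frac{\lambda u(p)}{4\gamma(p)}\,(1,-yx),\ \frac{(1,w)}{F(w)}\right\rangle\right]_+ .
\]
These functions have the form required by Lemma~\ref{lem:sample} with $D=d+2$, and they take values in $[0,1]$ by Lemma~\ref{lem:sens}. With $\mu=1/(4\Gamma)$,
\[
\E_qg_w=\mu\,\frac{H(\PP,w)}{F(w)}\le\mu,
\qquad
\frac1m\sum_{i=1}^mg_w(p_i)=\mu\,\frac{H(\CS,w)}{F(w)} .
\]
Since $\Gamma\ge2$, we have $2D\log(4/\mu)=2(d+2)\log(16\Gamma)\le30d\log\Gamma$. Since $\Gamma\le t$, Lemma~\ref{lem:sample} applies with $\eta=\eps/2$ if we take $c=480c_0$. So with probability at least $1-\delta$,
\begin{equation}
\label{eq:final}
|H(\CS,w)-H(\PP,w)|\le\tfrac\eps2F(w)\qquad\text{for all }w\in\R^{d+1}.
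\end{equation}
If the regularizer is kept exact, we are done. Otherwise, take $w=0$ in~\eqref{eq:final}. Every hinge loss then equals $1$, so $|V-U(P)|\le\frac\eps2U(P)$. For every $w$, the regularizer in~\eqref{eq:subset} therefore differs from $\frac12\norm{w_{1:d}}_2^2$ by at most $\frac\eps2F(w)$. Adding this to~\eqref{eq:final} gives $|F(\CS,w)-F(w)|\le\eps F(w)$. \qed
\end{proof}

\end{document}
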